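\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\M}[1]{\mathrm{M}_{#1}(\C)}
\newcommand{\Iop}{I^{\mathrm{op}}}
\newcommand{\pp}{\mathsf{p}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\capa}{cap}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{\textbf{Accuracy of the Operator-Valued Kronecker Model for Block
Rayleigh Channels, Uniformly in Power and Channel Correlation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The operator-valued Kronecker model predicts the mutual information of a
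Rayleigh channel in which each of $n$ antennas per side is replaced by $N$
antennas. We bound its error when $N\geq100n^8$ and the antenna pattern
correlations have condition number at most $\kappa$. The mutual information
per antenna differs from the prediction made with the same patterns by at most
$Cn^C\log(N\kappa)/N$ in mean, where $C$ is an absolute constant. This holds
for every power and every correlation of the original channel, including
nonseparable and singular ones. For $n=3$ and $\kappa\geq N^2$ the order of
the bound is optimal, and without patterns its order in $N$ is optimal up to
the logarithm. In the limit of infinite power it follows that one Gaussian
determinant, of size polynomial in $n$ and $1/\varepsilon$, gives the Gurvits
capacity of any completely positive map on $n\times n$ matrices within a
factor $e^{\varepsilon}$, with probability at least $9/10$.
\end{abstract}

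\section{Introduction}

Since the work of Telatar \cite{Telatar}, large random matrices have been the
standard means of estimating the mutual information of multiantenna systems.
When the correlation of the channel is not separable, the limiting object is
operator-valued \cite{FOBS,SV,LGX}. Diaz and P\'erez-Abreu \cite{DP14}
proposed a model of this kind that starts from an arbitrarily correlated
$n\times n$ channel. Every antenna is replaced by $N$ antennas, whose geometry
is described by two pattern matrices, and the Gaussian blocks are then
replaced by circular operators. They computed the resulting mutual information
and compared it numerically, as a function of the power, with that of a finite
system. They studied capacity in \cite{DP17}.

The purpose of this paper is to decide how far such a prediction can be
trusted. At a fixed power the answer is known. Resolvent methods give an error
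of order $N^{-2}$ for bounded coefficients \cite{HT,HKLNP}, and
\cite{BBvH} gives estimates for general Gaussian matrices. The constants in
these estimates grow polynomially with the power, while the mutual information
grows logarithmically. So they say nothing at high power, or when the
eigenvalues of the correlation lie on very different scales.

The difficulty is real. A $3\times3$ skew-symmetric channel has rank two,
whereas its operator-valued equivalent has full rank. For $N=1$ the error is
therefore unbounded in the power. A bound that is uniform in the power must
exclude any such loss of rank for large $N$, which is the subject of
\cite{IQS,DM}. A bound that is also uniform in the correlation must exclude,
in addition, every \emph{approximate} loss of rank.

More precisely, let $\mathcal I_N(P)$ be the random isotropic mutual
information per antenna of the $nN\times nN$ system at power $P$, and let
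$\Iop_N(P)$ be its operator-valued prediction. Theorem \ref{Thm:Main} states
that
\[
\E\,\bigl|\mathcal I_N(P)-\Iop_N(P)\bigr|\leq Cn^C\,\frac{\log(N\kappa)}{N}
\qquad(N\geq100n^8)
\]
for every centered, circularly symmetric Gaussian channel and every $P$. Here
$\kappa$ bounds the condition numbers of the pattern correlations. We have not
tried to optimize the threshold on $N$ or the absolute constant $C$, and both
are large. At fixed power and fixed coefficients the rates of \cite{HT,HKLNP}
are better than ours.

The limit $P\to\infty$ is of independent interest. Mai and Speicher \cite{MS}
expressed the Fuglede--Kadison determinant of a matrix-valued semicircular
element through Gurvits' capacity \cite{Gurvits}; see Kargin \cite{Kargin} for
the noncentered case. Whether random determinants converge to such limits is
the main issue in the convergence of Brown measures, which is studied for a
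fixed polynomial in \cite{CGH,CKMYZ}. Franks and Walter \cite{FW} obtain the
capacity of a fixed vector as a limit of norms of invariants. We claim no
novelty for convergence with fixed coefficients. What is new, to our
knowledge, is a rate that does not depend on the coefficients and is
polynomial in their size. It shows that a single random determinant of
polynomial size approximates the capacity of every completely positive map.
The number of iterations of the scaling algorithms for this task
\cite{GGOW,AGLOW} is bounded in terms of the bit length of the input.

The proof has four steps.
\begin{enumerate}
\item The moments of order $1$ and $-1$ of the determinant match the
prediction, up to a factor that is polynomial in $N$ and in the power.
\item Scaling reduces the removal of the dependence on the power to a lower
bound for $\E\log|\det X_N|^2$, where $X_N$ is a block Gaussian matrix with
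doubly stochastic correlation.
\item We construct one deterministic block matrix with a large determinant. It
consists of $\ell$ equal copies of a wide Gaussian matrix and a thin border,
and it has fewer than $\ell$ small singular values. A symmetry argument then
removes all of them by changing only the border.
\item This one matrix gives a lower bound for $\E|\det X_N|^2$. An inequality
for semi-invariant polynomials turns it into a lower bound for the expected
logarithm.
\end{enumerate}
The symmetry argument in step 3 is a quantitative form of the regularity lemma
of Ivanyos, Qiao and Subrahmanyam \cite{IQS}, from which we take the idea of
using a cyclic algebra. Step 1 uses the post-selection technique of
\cite{CKR} and the usual Gaussian integral for negative moments, as in
\cite{Fyodorov}.

In Section \ref{Section:Model} we describe the model and state the main
theorem. Section \ref{Section:Analysis} contains steps 1 and 2, and Section
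\ref{Section:DS} contains steps 3 and 4. In Section \ref{Section:Consequences}
we give two consequences and compare the bound with examples. Appendix A
collects the notation and the results that we quote. In Appendix B we prove
two lemmas on polynomials, and in Appendix C we compute the Gaussian
integrals.

\section{The Block Model and Its Operator-Valued Equivalent}
\label{Section:Model}

\subsection{Statistics of the channel and antenna patterns}

A centered, circularly symmetric Gaussian $n\times n$ matrix can be written as
$H=\sum_{a=1}^d g_aA_a$, where $d\leq n^2$, $A_a\in\M{n}$, and the $g_a$ are
independent standard complex Gaussian variables. Unequal arrays are covered by
adding zero rows or columns. The correlation of $H$ is encoded by
\[
\eta(S)=\sum_aA_aSA_a^*,\qquad \eta^*(S)=\sum_aA_a^*SA_a .
\]
Let $G_1,\ldots,G_d$ be independent standard Gaussian $N\times N$ matrices.
The block channel is
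\[
H_N=\mathbf RX_N\mathbf T,\qquad X_N=\frac1{\sqrt N}\sum_aA_a\otimes G_a ,
\]
where the antenna patterns $\mathbf R,\mathbf T\in\M{nN}$ are deterministic
and positive semidefinite. In \cite{DP14} they are block diagonal. We assume
neither this nor any freeness between their blocks. Put
\[
\mathcal I_N(P)=\frac1{nN}\log\det(\Id+PH_NH_N^*),\qquad
I_N(P)=\E\,\mathcal I_N(P).
\]

Let $c_1,\ldots,c_d$ be free standard circular operators, free from $\M{N}$,
and let $\mathbf X=\sum_aA_a\otimes c_a$. The operator-valued equivalent of
$H_N$ is $\mathbf H=\mathbf{RXT}$. If $F$ is the distribution of
$\mathbf{HH}^*$, the prediction is
\[
\Iop_N(P)=\int\log(1+P\xi)\,F(\mathrm d\xi).
\]
As in \cite{SV}, we keep the actual patterns rather than pass to their limits.
When $\mathbf R=\mathbf T=\Id$, the prediction does not depend on $N$ and is
the asymptotic mutual information $I_\infty(P)$ of \cite{DP14}.

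\begin{theorem}\label{Thm:Main}
There is an absolute constant $C$ with the following property. Let $n\geq1$
and $N\geq100n^8$. Assume that $\mathbf R^2$ and $\mathbf T^2$ are positive
definite, with condition numbers at most $\kappa$. Then, for all
$A_1,\ldots,A_d\in\M{n}$ and all $P>0$,
\[
\E\,\bigl|\mathcal I_N(P)-\Iop_N(P)\bigr|\leq Cn^C\,\frac{\log(N\kappa)}N .
\]
\end{theorem}

The proof occupies Sections \ref{Section:Analysis} and \ref{Section:DS}.
Throughout, $\pp$ denotes a positive quantity that is at most $Cn^C$ and
depends only on $n$. Both $\pp$ and $C$ may change from one occurrence to the
next.

\subsection{A variational form of the prediction}

Let $\tr_N:\M{n}\otimes\M{N}\to\M{n}$ be the normalized partial trace. Put
$\widehat\eta(V)=\eta(\tr_NV)\otimes\Id_N=\E(X_NVX_N^*)$, and define
$\widehat\eta^*$ likewise. For positive definite $Z,W\in\M{nN}$ define
\begin{align*}
D(Z,W)&=\det W\,\det(Z+X_NW^{-1}X_N^*)=\det Z\,\det(W+X_N^*Z^{-1}X_N),\\
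J(Z,W)&=\inf_{U,V>0}\bigl\{\Tr ZU+\Tr WV+\Tr U\widehat\eta(V)
-\log\det U-\log\det V-2nN\bigr\}.
\end{align*}
Both are increasing in $Z$ and in $W$. The next formula is known in various
forms \cite{LGX,Kargin}; we include the short argument.

\begin{proposition}\label{Prop:Var}
The infimum is attained at a solution of
\begin{equation}\label{Eq:Dyson}
U^{-1}=Z+\widehat\eta(V),\qquad V^{-1}=W+\widehat\eta^*(U),
\end{equation}
and every positive definite solution is a minimizer. If
$Z=(P\mathbf R^2)^{-1}$ and $W=\mathbf T^{-2}$, then
\begin{equation}\label{Eq:Error}
nN\bigl(\mathcal I_N(P)-\Iop_N(P)\bigr)=\log D(Z,W)-J(Z,W).
\end{equation}
\end{proposition}

\begin{proof}
Along the curves $U^{1/2}e^{tB}U^{1/2}$ and $V^{1/2}e^{tB'}V^{1/2}$, with $B$
and $B'$ Hermitian, the logarithms are affine in $t$ and the traces are
nonnegative combinations of exponentials. Hence every critical point is a
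global minimizer. The critical points are the solutions of \eqref{Eq:Dyson},
and Fact 1 of Appendix A provides one.

Let $U_t$ come from this solution for the pair $(tZ,W)$. The concave function
$t\mapsto J(tZ,W)$ has the continuous supergradient $\Tr ZU_t$. Therefore
$J(tZ,W)-\log\det(tZ)-\log\det W$ has derivative $\Tr ZU_t-nN/t$. By the
formula for $U_t$ in Fact 1, so does $nN\Iop_N(P/t)$. Moreover,
\begin{equation}\label{Eq:Trivial}
0\leq J(Z,W)-\log\det Z-\log\det W\leq\Tr Z^{-1}\widehat\eta(W^{-1}),
\end{equation}
as one sees by dropping the coupling term and by taking $U=Z^{-1}$,
$V=W^{-1}$. So both functions vanish as $t\to\infty$, and they coincide.
Finally, $D(Z,W)=\det Z\det W\det(\Id+PH_NH_N^*)$.
\end{proof}

\begin{remark}\label{Rem:Scaling}
Let $x,y\in\M{n}$ be positive definite. Replace $A_a$, $Z$ and $W$ by $xA_ay$,
$(x\otimes\Id)Z(x\otimes\Id)$ and $(y\otimes\Id)W(y\otimes\Id)$. This adds
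$2N\log\det(xy)$ to both $\log D$ and $J$, so it does not change the error
\eqref{Eq:Error}.
\end{remark}

\section{Isotropic Mutual Information Analysis}
\label{Section:Analysis}

We begin with two estimates that hold for every block size.

\begin{theorem}\label{Thm:Moments}
Let $n,N\geq1$, let $Z,W>0$, and put
$s=\|Z^{-1}\|\,\|W^{-1}\|\,\|\eta(\Id)\|$. Then
\begin{align}
\log\E\,D(Z,W)&\leq J(Z,W)+4n^2\log(3nN),\label{Eq:Upper}\\
\log\E\,D(Z,W)^{-1}&\leq-J(Z,W)+5n^2\log\bigl(3nN(1+s)\bigr).\label{Eq:Lower}
\end{align}
\end{theorem}

\begin{proof}
See Appendix C.
\end{proof}

\begin{remark}
By Jensen's inequality and continuity, for all $N$ and all patterns, singular
or not,
\[
-\frac{5n}N\log\bigl(3nN(1+s)\bigr)\leq I_N(P)-\Iop_N(P)\leq
\frac{4n}N\log(3nN),
\]
where $s=P\|\mathbf R\|^2\|\mathbf T\|^2\|\eta(\Id)\|$. The rest of the proof
removes $s$ from the left side.
\end{remark}

Write $\|A\|^2=\sum_a\|A_a\|_2^2$. Taking $Z=W=\Id/N$ in \eqref{Eq:Upper}, and
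$U=V=\Id$ in the definition of $J$, we obtain
\begin{equation}\label{Eq:Reg}
\log\E\det(N^{-2}+X_NX_N^*)\leq-nN+2n+4n^2\log(3nN)
\qquad\text{if }\|A\|^2=n.
\end{equation}
The tuple $A=(A_a)$ is called \emph{doubly stochastic} if
$\eta(\Id)=\eta^*(\Id)=\Id$. In that case \eqref{Eq:Reg} has a converse
without any regularization.

\begin{theorem}\label{Thm:DS}
If $A$ is doubly stochastic and $N\geq100n^8$, then
$\E\log|\det X_N|^2\geq-nN-\pp\log N$.
\end{theorem}

We prove this in Section \ref{Section:DS}, and first deduce the main theorem.

\begin{proof}[Proof of Theorem \ref{Thm:Main}]
Let $\xi=\log D(Z,W)-J(Z,W)$, with $Z,W$ as in \eqref{Eq:Error}. By
\eqref{Eq:Upper}, $\E\xi^+\leq\log(1+\E e^\xi)\leq\pp\log N$. Since
$|\xi|=2\xi^+-\xi$, it suffices to prove that $\E\xi\geq-\pp\log(N\kappa)$.

By Remark \ref{Rem:Scaling} with scalar $x$ and $y$, we may assume that
$\Id\leq Z,W\leq\kappa\Id$. Proposition \ref{Prop:Var} for $N=1$ gives
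$u,v\in\M{n}$ with $u^{-1}=\Id+\eta(v)$ and $v^{-1}=\Id+\eta^*(u)$, and
$0<u,v\leq\Id$. We apply the remark again with $x=u^{1/2}$ and $y=v^{1/2}$.
After this change,
\[
\eta(\Id)=\Id-u,\quad\eta^*(\Id)=\Id-v,\quad
u\otimes\Id\leq Z\leq\kappa\Id,\quad v\otimes\Id\leq W\leq\kappa\Id .
\]
In particular $\Tr u=\Tr v$.

Let $\Gamma$ be an independent $nN\times nN$ matrix with independent complex
Gaussian entries of variance $1/N$, and put
\[
K=X_N+(\Tr u)^{-1/2}(u^{1/2}\otimes\Id)\,\Gamma\,(v^{1/2}\otimes\Id).
\]
This is the block matrix of the correlation
$S\mapsto\eta(S)+u\Tr(vS)/\Tr u$, which is doubly stochastic. By
\eqref{Eq:Reg} and Theorem \ref{Thm:DS},
\begin{equation}\label{Eq:Small}
\E\log\det\bigl(\Id+N^{-2}(K^*K)^{-1}\bigr)\leq\pp\log N.
\end{equation}
With $\lambda=2+2\|\Gamma\|^2$ we have $\E\lambda\leq4n^2N$ and
\[
K^*K\leq\lambda(X_N^*X_N+v\otimes\Id),\qquad
KK^*\leq\lambda(X_NX_N^*+u\otimes\Id).
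\]
Hence, for $0<\epsilon\leq1$,
\begin{align*}
\frac{D(Z+\epsilon,W+\epsilon)}{D(Z,W)}
&=\det\Bigl(\Id+\epsilon\bigl(W+X_N^*(Z+\epsilon)^{-1}X_N\bigr)^{-1}\Bigr)
\det\Bigl(\Id+\epsilon\bigl(Z+X_NW^{-1}X_N^*\bigr)^{-1}\Bigr)\\
&\leq\det\bigl(\Id+2\kappa\lambda\epsilon(K^*K)^{-1}\bigr)^2 .
\end{align*}
Put $\lambda_0=4n^3N^2$ and choose $\epsilon$ so that
$2\kappa\lambda_0\epsilon=N^{-2}$. Replacing $\lambda$ by $\lambda_0$ lowers
the logarithm of the last determinant by at most $nN\lambda/\lambda_0$, which
has mean at most $1$. So \eqref{Eq:Small} gives
\[
\E\log D(Z,W)\geq\E\log D(Z+\epsilon,W+\epsilon)-\pp\log N .
\]
Finally we apply \eqref{Eq:Lower} to $(Z+\epsilon,W+\epsilon)$, for which
$s\leq\epsilon^{-2}$. Jensen's inequality and the monotonicity of $J$ give
$\E\log D(Z+\epsilon,W+\epsilon)\geq J(Z,W)-\pp\log(N\kappa)$.
\end{proof}

\section{Channels with Doubly Stochastic Correlation}
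\label{Section:DS}

\subsection{Reduction to one invariant polynomial}

Regard $A$ as a vector of the Hilbert space $\mathcal V=\M{n}^d$, on which
$SU(n)\times SU(n)$ acts by left and right multiplication. Let $\Pi$ be the
orthogonal projection of $\mathcal V^{\otimes nN}$ onto the fixed vectors, and
put
\[
\pi_N(A)=n^{-nN}\,\|\Pi A^{\otimes nN}\|^2 .
\]
A tensor product of fixed vectors is fixed. Therefore
\begin{equation}\label{Eq:Super}
\pi_{N+N'}(A)\geq\pi_N(A)\,\pi_{N'}(A).
\end{equation}

\begin{lemma}\label{Lem:Second}
For all $A$ and $N$, $\E|\det X_N|^2\geq e^{-nN}\pi_N(A)$.
\end{lemma}

\begin{proof}
See Appendix C.
\end{proof}

\begin{lemma}\label{Lem:Semi}
Let $N>n$. Let $Q$ be a nonzero holomorphic polynomial in the entries of a
standard Gaussian matrix $G$ with $N$ rows. If $Q(UG)=(\det U)^nQ(G)$ for all
$U\in\M{N}$, then
\[
\E\log|Q(G)|^2\geq\log\E|Q(G)|^2-Cn^2\log N .
\]
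\end{lemma}

\begin{proof}
See Appendix B.
\end{proof}

\begin{proposition}\label{Prop:Invariant}
Let $A$ be doubly stochastic, let $\ell\in\{n^2+1,n^2+2\}$, and let
$q\geq2n^2\ell^2$ be an integer. Then $\pi_{q\ell}(A)\geq q^{-\pp}$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{Thm:DS}]
Put $q_0=2n^2(n^2+2)^2$. Every integer
$N\geq(2n^2+3)q_0+n^2(n^2+1)$ can be written as $q(n^2+1)+q'(n^2+2)$ with
$q,q'\geq q_0$. This includes every $N\geq100n^8$. By \eqref{Eq:Super} and
Proposition \ref{Prop:Invariant}, $\pi_N(A)\geq N^{-\pp}$. Now use Lemma
\ref{Lem:Second}, and apply Lemma \ref{Lem:Semi} to $\det X_N$ as a polynomial
in the $N\times dN$ matrix $(G_1,\ldots,G_d)$.
\end{proof}

\subsection{Construction of the invariant}

We need two more lemmas. The first says that a block matrix with a few extra
columns has a determinant of the predicted size.

\begin{lemma}\label{Lem:Wide}
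Let $k=n^2\ell^2$ and $q\geq2k$. For $B\in\mathcal V$ put
$L_B=q^{-1/2}\sum_aB_a\otimes G_a$, where now the $G_a$ are independent
standard Gaussian $(q-k)\times q$ matrices.

a) If $\|B\|^2=n$, then
$\E\det(L_BL_B^*)^\ell\leq e^{-n\ell q}(3n\ell q)^{8n^3\ell^3}$.

b) If $A$ is doubly stochastic and $S\in\M{n}$ is positive definite, then
\[
\E\det\bigl(L_A(S\otimes\Id_q)L_A^*\bigr)^{-\ell}
\leq e^{n\ell q}q^k(\det S)^{-(q-k)\ell}.
\]
\end{lemma}

\begin{proof}
See Appendix C.
\end{proof}

For the second lemma let $\omega=e^{2\pi\mathrm i/\ell}$, and let
$w_1,w_2\in\M{\ell}$ be the clock and shift unitaries, with
$w_1w_2=\omega w_2w_1$. The matrices $w_1^iw_2^j$, $0\leq i,j<\ell$, form an
orthogonal basis of $\M{\ell}$. For a possibly rectangular matrix
$K=\sum K_{ij}\otimes w_1^iw_2^j$ define
\[
K[x,y]=\sum_{0\leq i,j<\ell}x^iy^j\,K_{ij}\otimes w_1^iw_2^j .
\]
If $|x|=|y|=1$, then $\|K[x,y]\|_2=\|K\|_2$.

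\begin{lemma}\label{Lem:Weyl}
Let $\ell\geq2$, $m=r\ell$ and $0<\theta\leq1$. Suppose that
$K\in\M{r}\otimes\M{\ell}$ has $\|K\|\leq1$, and that fewer than $\ell$ of its
singular values are below $\theta$. Then there are $x,y$ on the unit circle
such that $|\det K[x,y]|\geq(\theta/2)^{Cm^{11}}$.
\end{lemma}

\begin{proof}
See Appendix B.
\end{proof}

This loss would be far too large for a matrix of size $nN$. We will apply the
lemma to a matrix whose size depends only on $n$.

\begin{proof}[Proof of Proposition \ref{Prop:Invariant}]
Put $N=q\ell$ and use the notation of Lemma \ref{Lem:Wide}. For
$k\ell\times q\ell$ matrices $\Xi=(\Xi_a)$ consider
\[
Q_\Xi(B)=\det\begin{pmatrix}L_B\otimes\Id_\ell\\ \sum_aB_a\otimes\Xi_a
\end{pmatrix}.
\]
Up to the order of its rows, this matrix is $\sum_aB_a\otimes\widehat G_a$ for
certain $N\times N$ matrices $\widehat G_a$. So $Q_\Xi$ is a homogeneous
polynomial of degree $nN$ on $\mathcal V$, invariant under
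$SU(n)\times SU(n)$.

By Lemma \ref{Lem:Wide}b, $L_A$ has full row rank almost surely. Let $\Psi$ be
an isometry from $\C^{nk}$ onto its kernel, and put
\[
K=\Bigl(\sum_aA_a\otimes\Xi_a\Bigr)(\Psi\otimes\Id_\ell),\qquad
\Delta_B=\det(L_BL_B^*)^\ell .
\]
Then $K$ is square of size $m=nk\ell\leq\pp$, and
\begin{equation}\label{Eq:Q}
|Q_\Xi(A)|^2=\Delta_A|\det K|^2,\qquad
|Q_\Xi(B)|^2\leq\Delta_B\bigl(\|B\|\,\|\Xi\|\bigr)^{2m},
\end{equation}
where $\|\Xi\|^2=\sum_a\|\Xi_a\|_2^2$.

\smallskip\noindent\emph{A negative moment.}
Take the $\Xi_a$ to be standard Gaussian, independent of each other and of the
$G_a$. Identify a vector $\phi\in\C^m$ with an $n\times k\ell$ matrix. Given
$\Psi$, the vector $K^*\phi$ is Gaussian with covariance
$\Psi^*(\eta^*(\phi\phi^*)\otimes\Id_q)\Psi\otimes\Id_\ell$. By Fact 2, for
$\epsilon>0$,
\[
\E_\Xi\det(\epsilon+KK^*)^{-1}=\int e^{-\epsilon\|\phi\|_2^2}
\det\bigl(\Psi^*(S_\phi\otimes\Id_q)\Psi\bigr)^{-\ell}\,
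\frac{\mathrm d\phi}{\pi^m},\qquad S_\phi=\eta^*(\Id+\phi\phi^*).
\]
Jacobi's identity for complementary minors gives, for $S>0$,
\[
\det\bigl(\Psi^*(S\otimes\Id_q)\Psi\bigr)\det(L_AL_A^*)
=(\det S)^q\det\bigl(L_A(S^{-1}\otimes\Id_q)L_A^*\bigr).
\]
We use Lemma \ref{Lem:Wide}b for $S_\phi^{-1}$, then
$\det S_\phi\geq\det(\Id+\phi\phi^*)$ from Fact 3, and then the Wishart
formula of Fact 2. This yields
\begin{align}
\E\bigl[\Delta_A^{-1}\det(\epsilon+KK^*)^{-1}\bigr]
&\leq\frac{e^{nN}q^k}{\Gamma_n(k\ell)}\int_{S>0}e^{-\epsilon\Tr S}
\frac{(\det S)^{k\ell-n}}{\det(\Id+S)^{k\ell}}\,\mathrm dS\notag\\
&\leq e^{nN}q^k\,\frac{\Gamma_n(n)}{\Gamma_n(k\ell)}\,\epsilon^{-n^2}
\leq e^{nN}q^k\epsilon^{-n^2}.\label{Eq:Hybrid}
\end{align}
The exponent of $\epsilon$ does not depend on $\ell$. This is the reason for
taking $\ell>n^2$.

\smallskip\noindent\emph{Choice of a sample.}
Let $\E_B$ denote the uniform average over the sphere $\|B\|^2=n$ in
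$\mathcal V$. Fix $\epsilon\in(0,1]$, to be specified in terms of $n$ and $q$.
By Markov's inequality, \eqref{Eq:Hybrid} and Lemma \ref{Lem:Wide}a, each of
the following three inequalities fails with probability at most $1/4$:
\begin{equation}\label{Eq:Sample}
\Delta_A\det(\epsilon+KK^*)\geq\frac{e^{-nN}\epsilon^{n^2}}{4q^k},\qquad
\Delta_A+\E_B\Delta_B\leq e^{-nN}q^{\pp},\qquad\|\Xi\|\leq q^{\pp}.
\end{equation}
Fix a sample for which all three hold. Then $\|K\|\leq q^{\pp}$ and
$\det(\epsilon+KK^*)\geq\epsilon^{n^2}q^{-\pp_1}$. If $K$ had $\ell$ singular
values below $\sqrt\epsilon$, we would also have
$\det(\epsilon+KK^*)\leq\epsilon^\ell q^{\pp_2}$. The exponents $\pp_1$ and
$\pp_2$ do not depend on $\epsilon$ or on the sample, so we may take
$\epsilon=q^{-\pp_1-\pp_2-1}$. As $\ell>n^2$, fewer than $\ell$ singular
values of $K$ are then below $\sqrt\epsilon$. The first inequality in
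\eqref{Eq:Sample} also gives $\Delta_A\geq e^{-nN}q^{-\pp}$.

\smallskip\noindent\emph{Removal of the small singular values.}
Lemma \ref{Lem:Weyl}, applied to $q^{-\pp}K$, gives $x,y$ on the unit circle
with $|\det K[x,y]|\geq q^{-\pp}$. Replace each $\Xi_a$ by $\Xi_a[x,y]$. Since
$\Psi\otimes\Id_\ell$ acts trivially on $\C^\ell$, this replaces $K$ by
$K[x,y]$. It changes neither $\|\Xi\|$ nor any $\Delta_B$. By \eqref{Eq:Q} and
\eqref{Eq:Sample}, the resulting invariant $Q$ satisfies
\[
|Q(A)|^2\geq e^{-nN}q^{-\pp},\qquad\E_B|Q(B)|^2\leq e^{-nN}q^{\pp}.
\]

To finish, write $Q(B)=\langle z,B^{\otimes nN}\rangle$ with $z$ a symmetric
tensor. Invariance means that $\Pi z=z$, so
$|Q(A)|^2\leq n^{nN}\|z\|^2\pi_N(A)$. By Schur's lemma,
$\E_B|Q(B)|^2$ equals $n^{nN}\|z\|^2$ divided by the dimension of
$\mathrm{Sym}^{nN}\mathcal V$. That dimension is at most $(nN+1)^{n^4}$. Hence
\[
\pi_N(A)\geq(nN+1)^{-n^4}\frac{|Q(A)|^2}{\E_B|Q(B)|^2}\geq q^{-\pp}.\qedhere
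\]
\end{proof}

\section{Consequences and Comparison With Examples}
\label{Section:Consequences}

\subsection{Channel capacity and operator capacity}

Let $\mathbf T=\Id$, and allow any input covariance of trace at most $nN$. The
law of $H_N$ is invariant under right multiplication by $\Id_n\otimes U$ for
unitary $U$. By concavity, the ergodic capacity is attained at a covariance
$S\otimes\Id_N$ with $\Tr S\leq n$; compare \cite{DP17}. Such an input
replaces $A_a$ by $A_aS^{1/2}$. Theorem \ref{Thm:Main} applies to all these
tuples with the same bound, which gives the following.

\begin{corollary}
Assume the hypotheses of Theorem \ref{Thm:Main} and $\mathbf T=\Id$, and let
$\delta$ be the bound in that theorem. At every power, the ergodic capacity
per antenna is within $\delta$ of the maximum over $S$ of the operator-valued
prediction. A maximizer of the prediction achieves the capacity within
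$2\delta$.
\end{corollary}

Gurvits' capacity of $\eta$ is $\capa(\eta)=\inf_{S>0}\det\eta(S)/\det S$.

\begin{corollary}\label{Cor:Cap}
If $\capa(\eta)=0$, then $\det X_N=0$ almost surely. If $\capa(\eta)>0$ and
$N\geq100n^8$, then
\[
\E\Bigl|\frac1N\log|\det X_N|^2+n-\log\capa(\eta)\Bigr|
\leq Cn^C\,\frac{\log N}N .
\]
\end{corollary}

\begin{proof}
Take $Z=W=t\,\Id$. Then \eqref{Eq:Dyson} has a solution
$(u\otimes\Id,v\otimes\Id)$, where $(u,v)$ solves it for $N=1$. As
$t\downarrow0$, $D(Z,W)$ decreases to $|\det X_N|^2$, and $J(Z,W)$ decreases
to
\[
N\inf_{u,v>0}\{\Tr u\eta(v)-\log\det u-\log\det v-2n\}
=N(\log\capa(\eta)-n).
\]
The first claim, which is well known, follows from \eqref{Eq:Upper}. The
second follows from Theorem \ref{Thm:Main} with $\kappa=1$ and Fatou's lemma.
\end{proof}

\begin{remark}
By Markov's inequality, some $N$ polynomial in $n$ and $1/\varepsilon$ makes
$e^n|\det X_N|^{2/N}$ approximate $\capa(\eta)$ within a factor
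$e^\varepsilon$ with probability at least $9/10$, for every $\eta$. In exact
arithmetic with Gaussian samples, the number of operations does not depend on
the entries of the $A_a$.
\end{remark}

\subsection{Examples}

Consider first $n=1$ and $A_1=1$, without patterns. Let $\psi$ be the digamma
function. Then $\E\log|\det X_N|^2=\sum_{j=1}^N\psi(j)-N\log N$, and so
\[
\lim_{P\to\infty}\bigl(I_N(P)-I_\infty(P)\bigr)=\psi(N+1)-\log N
\sim\frac1{2N}.
\]
Thus the rate $N^{-2}$ is not uniform in the power, and for $\kappa=1$ the
order of Theorem \ref{Thm:Main} in $N$ is optimal up to the logarithm. We do
not know whether the logarithm can be removed in that case. With patterns it
cannot.

\begin{proposition}
For $n=3$ and all $\kappa\geq N\geq2$ there are a channel, a power, and block
diagonal patterns whose squares have condition number $\kappa$, such that
\[
\Iop_N(P)-I_N(P)\geq\frac{\log(\kappa/N)-18}{3N}.
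\]
\end{proposition}

For $\kappa\geq N^2$ we have $\log(\kappa/N)\geq\frac13\log(N\kappa)$, so for
large $N$ this matches Theorem \ref{Thm:Main}.

\begin{proof}
Let $H$ be skew-symmetric, with independent entries of variance $1/2$ above
the diagonal. Its correlation is doubly stochastic. Take $P=\kappa$ and
$\mathbf R^2=\mathbf T^2=\Id_3\otimes\diag(1,\kappa^{-1},\ldots,\kappa^{-1})$.
Then $H_N=N^{-1/2}H\otimes e_1e_1^*+Y$, where the first term has rank at most
two and $P\,\E\|Y\|_2^2\leq6+3N/\kappa\leq9$. The squares of the singular
values of $H_N$ after the second add up to at most $\|Y\|_2^2$. Hence
\[
3NI_N(P)\leq2\log\bigl(1+P\,\E\|H_N\|_2^2\bigr)+9
\leq2\log(10+3\kappa/N)+9\leq2\log(\kappa/N)+15 .
\]
Put $\beta(U)=\Tr(U-\Id-\log U)$. A change of variables in Proposition
\ref{Prop:Var} shows that $3N\Iop_N(P)$ is the minimum of
$\beta(U)+\beta(V)+P\Tr\mathbf RU\mathbf R\,\widehat\eta(\mathbf TV\mathbf T)$.
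Let $u,v$ be the compressions of $U,V$ to $\C^3\otimes e_1$. By Fischer's
inequality and positivity, this expression is at least
\[
\frac\kappa N\Tr u\eta(v)-\log\det u-\log\det v-6\geq3\log(\kappa/N)-3 ,
\]
where we minimized over $u$ and used Fact 3.
\end{proof}

\appendix

\section{Prerequisites}

\subsection{Notation}

\begin{description}
\item $\Tr$: the unnormalized trace;
\item $\|\cdot\|$ and $\|\cdot\|_2$: the operator and Frobenius norms of a
matrix;
\item $\sigma_1\geq\sigma_2\geq\cdots$: the singular values of a matrix;
\item $\Lambda^kK$: the $k$th exterior power of $K$;
\item $\langle\cdot,\cdot\rangle$: an inner product, linear in the second
argument.
\end{description}
A standard Gaussian matrix has independent circularly symmetric complex
Gaussian entries of variance one. Logarithms are natural.

\subsection{Background}

\noindent\textbf{Fact 1} (\cite{HRS}, \cite[Chapters 9 and 10]{MiSp}). Let $E$
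be the trace-preserving conditional expectation onto $\M{nN}$. For $Z,W>0$,
the matrices $U=E(Z+\mathbf XW^{-1}\mathbf X^*)^{-1}$ and
$V=E(W+\mathbf X^*Z^{-1}\mathbf X)^{-1}$ solve \eqref{Eq:Dyson}. This is the
equation for the operator-valued Cauchy transform of the semicircular element
$\left(\begin{smallmatrix}0&\mathbf X\\ \mathbf X^*&0\end{smallmatrix}\right)$
at the point $\mathrm i\diag(Z,W)$.

\medskip\noindent\textbf{Fact 2.} For $B>0$ in $\M{m}$,
$\int e^{-\phi^*B\phi}\,\mathrm d\phi/\pi^m=1/\det B$. Consequently
$\E e^{-\zeta^*B\zeta}=\det(\Id+B\Sigma)^{-1}$ for a centered, circularly
symmetric Gaussian vector $\zeta$ with covariance $\Sigma$. For $p\geq\nu$ and
$f\geq0$, the Wishart formula is
\[
\int_{\C^{\nu\times p}}f(\phi\phi^*)\frac{\mathrm d\phi}{\pi^{\nu p}}
=\frac1{\Gamma_\nu(p)}\int_{S>0}f(S)(\det S)^{p-\nu}\,\mathrm dS,\qquad
\Gamma_\nu(p)=\pi^{\nu(\nu-1)/2}\prod_{j=1}^\nu(p-j)!\,.
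\]
In particular $\int_{S>0}e^{-t\Tr S}\,\mathrm dS=\Gamma_\nu(\nu)t^{-\nu^2}$.

\medskip\noindent\textbf{Fact 3} \cite{Gurvits}. If $A$ is doubly stochastic
and $S>0$, then $\det\eta(S)\geq\det S$ and $\det\eta^*(S)\geq\det S$. Indeed,
the eigenvalues of either matrix are obtained from those of $S$ by a doubly
stochastic matrix.

\medskip\noindent\textbf{Fact 4} \cite{CKR}. There is a probability measure
$\mu$ on the $n\times n$ density matrices such that every density matrix
$\varrho$ on $(\C^n)^{\otimes k}$ that commutes with the permutations
satisfies $\varrho\leq(k+1)^{n^2-1}\int\sigma^{\otimes k}\mu(\mathrm d\sigma)$.

\medskip\noindent\textbf{Fact 5} \cite[Theorem 8]{CW}. If $f\geq0$ is a
nonzero polynomial of degree at most $b$ in real Gaussian variables, then
$\mathbb P(f\leq t\,\E f)\leq Cb\,t^{1/b}$ for $t>0$. By integration,
$\E\log f\geq\log\E f-Cb\log(2b)$.

\medskip\noindent\textbf{Fact 6} \cite[Section 5.1]{Ledoux}. The logarithmic
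Sobolev inequality for standard complex Gaussian variables states that, for
smooth $h>0$,
\[
\E h\log h-\E h\log\E h\leq\E\bigl(|\partial h|^2/h\bigr).
\]
Here $\partial h$ is the vector of holomorphic Wirtinger derivatives.

\section{Proofs of Lemmas \ref{Lem:Semi} and \ref{Lem:Weyl}}

\subsection{The logarithm of a semi-invariant}

Write $g_{iw}$ for the entries of $G$, $\partial_{iw}$ for the corresponding
derivatives, and $\mathcal L_{ii'}=\sum_wg_{iw}\partial_{i'w}$.
Differentiating the hypothesis at $U=\Id$ gives
\begin{equation}\label{Eq:Polar}
\mathcal L_{ii'}Q=n\delta_{ii'}Q .
\end{equation}
We reveal the rows one at a time. Fix all but $j+1$ of them, where $j>n$, and
call the remaining ones $g_0,g_1,\ldots,g_j$. Let $f(g_0)$ be the mean of
$|Q|^2$ over $g_1,\ldots,g_j$. We claim that
\begin{equation}\label{Eq:Row}
\E\log f\geq\log\E f-\frac{n^2}{j-n}.
\end{equation}
Summing over $j=n+1,\ldots,N-1$ costs at most $n^2(1+\log N)$. As a function
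of the last $n+1$ rows, $|Q|^2$ has degree at most $2n(n+1)$. By Fact 5 these
rows cost at most $Cn^2\log(2n)$. So \eqref{Eq:Row} implies the lemma.

To prove it, fix $g_0$ and use the Gaussian inner product on holomorphic
polynomials in $g_1,\ldots,g_j$. Below, $i$ and $i'$ range over $1,\ldots,j$.
Multiplication by $g_{iw}$ is adjoint to $\partial_{iw}$, and so
\begin{equation}\label{Eq:CCR}
\langle g_{iv}h,g_{i'w}h'\rangle=\delta_{ii'}\delta_{vw}\langle h,h'\rangle
+\langle\partial_{i'w}h,\partial_{iv}h'\rangle .
\end{equation}
Put $Q_w=\partial_{0w}Q$ and
$\triangle=\sum_w\partial_{0w}\bar\partial_{0w}$. Then $f=\|Q\|^2$,
$\partial_{0w}f=\langle Q,Q_w\rangle$ and $\triangle f=\sum_w\|Q_w\|^2$.

Fix a column $v$ and put $T_w=\sum_ig_{iv}\partial_{iw}$. By \eqref{Eq:Polar},
$\sum_wg_{iw}Q_w=0$. Taking the inner product with $g_{iv}Q$, summing over $i$
and using \eqref{Eq:CCR}, we get
\begin{equation}\label{Eq:Ward}
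j\langle Q,Q_v\rangle=-\sum_w\langle T_wQ,Q_w\rangle .
\end{equation}
Also $\mathcal L_{ii'}\partial_{iv}Q=n\delta_{ii'}\partial_{iv}Q
-\partial_{i'v}Q$. Using \eqref{Eq:CCR} once more,
\begin{align*}
\sum_w\|T_wQ\|^2&=\sum_{i,w}\|\partial_{iw}Q\|^2
+\sum_{i,i'}\langle\partial_{i'v}Q,\mathcal L_{ii'}\partial_{iv}Q\rangle\\
&=nj\|Q\|^2+(n-j)\sum_i\|\partial_{iv}Q\|^2\leq njf .
\end{align*}
The Cauchy--Schwarz inequality in \eqref{Eq:Ward} now gives
$|\partial_{0v}f|^2\leq(n/j)f\triangle f$. A unitary change of the columns
preserves the hypotheses, so this holds in every direction. That is,
\begin{equation}\label{Eq:Kato}
|\partial f|^2\leq\frac nj\,f\triangle f .
\end{equation}

We conclude with Herbst's argument. Let $f_\epsilon=f+\epsilon$ and
$0<s\leq1$. Gaussian integration by parts and the identity
$\sum_wg_{0w}\partial_{0w}f=nf$ give
$\E\triangle f_\epsilon^s\leq sn\,\E f_\epsilon^s$. By \eqref{Eq:Kato},
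\[
\triangle f_\epsilon^s=sf_\epsilon^{s-2}
\bigl(f_\epsilon\triangle f-(1-s)|\partial f|^2\bigr)
\geq s\,\frac{j-n}n\,f_\epsilon^{s-2}|\partial f|^2 .
\]
Thus $\E f_\epsilon^{s-2}|\partial f|^2\leq\frac{n^2}{j-n}\E f_\epsilon^s$.
Fact 6 for $h=f_\epsilon^s$ then shows that
\[
\frac{\mathrm d}{\mathrm ds}\Bigl(\frac1s\log\E f_\epsilon^s\Bigr)
=\frac{\E h\log h-\E h\log\E h}{s^2\,\E h}\leq\frac{n^2}{j-n}.
\]
Integrating over $0<s\leq1$ and letting $\epsilon\downarrow0$ proves
\eqref{Eq:Row}.\qed

\subsection{Removing fewer than $\ell$ small singular values}

Let $M_s$ be the maximum of $\|\Lambda^sK[x,y]\|$ over $|x|=|y|=1$. The
hypothesis gives $M_{m-\ell+1}\geq\theta^m$. Since $\|K[x,y]\|_2\leq\sqrt m$
on the torus, $M_{m-\ell}\leq m^m$. We claim that
\begin{equation}\label{Eq:Convex}
M_{s-1}M_{s+1}\geq e^{-Cm^9}M_s^2\qquad(m-\ell<s<m).
\end{equation}
Granting this, each of the increments $\log M_{s+1}-\log M_s$ in this range is
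at least $m\log\theta-m\log m-C\ell m^9$. Adding them gives
$\log M_m\geq-Cm^{11}\log(2/\theta)$, which is the assertion.

To prove \eqref{Eq:Convex} we may assume that $M_s>0$. Put $b=m\ell\leq m^2$
and write
\[
\Lambda^sK[x,y]=\sum_{0\leq i,j<b}x^iy^jY_{ij}.
\]
Then $M_s/b^2\leq\max\|Y_{ij}\|\leq M_s$. The same bounds hold for the
coefficients of the other exterior powers.

We first find a point at which one term dominates. Put $K_t=K[e^t,e^{bt}]$ and
$h=\log(8b^2)$. The affine functions $t\mapsto\log\|Y_{ij}\|+(i+bj)t$, for
$Y_{ij}\neq0$, have distinct integer slopes. Their maximum has fewer than
$b^2$ corners, so some $t\in[0,2hb^2]$ is at distance at least $h$ from all
the corners. At this $t$, one of the functions exceeds every other by at least
$h$. Let $Y=e^{(i+bj)t}Y_{ij}$ be the corresponding term. Then
\[
\|\Lambda^sK_t-Y\|\leq\|Y\|/8,\qquad\|Y\|\geq M_s/b^2 .
\]

Next we show that the largest singular value of $Y$ is multiple. Conjugation
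by $\Id_r\otimes w_1$ sends $K[x,y]$ to $K[x,\omega y]$, and conjugation by
$\Id_r\otimes w_2$ sends it to $K[\omega^{-1}x,y]$. So conjugation by either
of the unitaries $\Omega_c=\Lambda^s(\Id_r\otimes w_c)$ multiplies $Y$ by a
root of unity, and both commute with $Y^*Y$. We have
$\Omega_1\Omega_2=\omega^s\Omega_2\Omega_1$, and $\omega^s\neq1$ because
$\ell$ does not divide $s$. Hence $\Omega_1$ and $\Omega_2$ have no common
eigenvector, and no eigenspace of $Y^*Y$ is one-dimensional.

It follows that the two largest singular values of $\Lambda^sK_t$ are at least
$7M_s/(8b^2)$. In terms of the singular values of $K_t$, they equal
$\sigma_1\cdots\sigma_s$ and $\sigma_1\cdots\sigma_{s-1}\sigma_{s+1}$.
Therefore
\[
\Bigl(\frac{7M_s}{8b^2}\Bigr)^2\leq\|\Lambda^{s-1}K_t\|\,\|\Lambda^{s+1}K_t\|
\leq b^4e^{2b^2t}M_{s-1}M_{s+1}.
\]
Since $2b^2t\leq4hb^4\leq Cm^9$, this proves \eqref{Eq:Convex}.\qed

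\section{Computation of Some Gaussian Integrals}

Let $\mathcal A_k$ be the antisymmetrizing projection on
$(\C^n\otimes\C^N)^{\otimes k}$. For $R\geq0$ in $\M{nN}$, let $\alpha_k(R)$
be the unnormalized partial trace of $\mathcal A_kR^{\otimes k}$ over
$(\C^N)^{\otimes k}$. This is a positive semidefinite operator on
$(\C^n)^{\otimes k}$ that commutes with the permutations. For $R,T\geq0$ we
have
\begin{equation}\label{Eq:Wick}
\E\Tr\Lambda^k(RX_NTX_N^*)=\frac{k!}{N^k}
\Tr\bigl[\alpha_k(R)\,\eta^{\otimes k}(\alpha_k(T))\bigr].
\end{equation}
Indeed, Wick's formula reads
$\E X_N^{\otimes k}YX_N^{*\otimes k}
=\sum_\tau\widehat\eta^{\otimes k}(YU_\tau)U_\tau^*$, where $U_\tau$ runs over
the permutation operators. Take $Y=\mathcal A_kT^{\otimes k}$ and take the
trace against $\mathcal A_kR^{\otimes k}$. The two signs of $\tau$ cancel, so
all $k!$ terms are equal.

\medskip\noindent\textit{Proof of \eqref{Eq:Upper}.} Let $(U,V)$ be a
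minimizer for $J$, and put $u=\tr_NU$, $v=\tr_NV$ and
\[
a=\exp(\Tr ZU-\log\det U-nN),\qquad a'=\exp(\Tr WV-\log\det V-nN).
\]
Then $e^J=aa'e^{N\Tr u\eta(v)}$. For $B\geq0$ in $\M{n}$,
\[
\det Z\,\Tr\bigl[\alpha_k(Z^{-1})B^{\otimes k}\bigr]
=\det Z\,\Tr\Lambda^k\bigl(Z^{-1}(B\otimes\Id)\bigr)
\leq\det(Z+B\otimes\Id)\leq a\,e^{N\Tr uB}.
\]
Let $k\geq1$. Let $\widetilde\alpha$ be $\det Z\cdot\alpha_k(Z^{-1})$,
multiplied on both sides by $((Nu)^{-1/2})^{\otimes k}$. Taking
$B=k(Nu)^{-1/2}\sigma(Nu)^{-1/2}$ gives
$\Tr\widetilde\alpha\,\sigma^{\otimes k}\leq a(e/k)^k$ for every density
matrix $\sigma$. We apply Fact 4 to the normalized projection onto the top
eigenspace of $\widetilde\alpha$. This bounds $\|\widetilde\alpha\|$ and gives
\[
\det Z\cdot\alpha_k(Z^{-1})\leq a\,(k+1)^{n^2-1}(e/k)^k(Nu)^{\otimes k}.
\]
The same holds for $W$, $a'$ and $v$. The map $\eta^{\otimes k}$ is positive,
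and $(k!\,e^k/k^k)^2\leq e^2k$. So \eqref{Eq:Wick} yields
\[
\det Z\det W\;\E\Tr\Lambda^k(Z^{-1}X_NW^{-1}X_N^*)
\leq e^2(k+1)^{2n^2}aa'\,\frac{(N\Tr u\eta(v))^k}{k!}.
\]
This is also true for $k=0$. Summing over $k\leq nN$, we obtain
$\E D\leq e^2(nN+1)^{2n^2}e^J$, which implies \eqref{Eq:Upper}.\qed

\medskip\noindent\textit{Proof of \eqref{Eq:Lower}.} By Remark
\ref{Rem:Scaling} we may assume that $Z,W\geq\Id$ and $\|\eta(\Id)\|=s$. For
$\phi\in\C^{nN}$ put $\varrho_\phi=\tr_N(\phi\phi^*)$. For $\varrho\geq0$ put
$h(\varrho)=\log\det(Z+\eta(\varrho)\otimes\Id)$. By Fact 2,
\[
\E D^{-1}=\int e^{-\phi^*W\phi-h(\varrho_\phi)}\,\frac{\mathrm d\phi}{\pi^{nN}}.
\]

Let $L=2n(1+s)$. The region $\Tr\varrho_\phi>L$, that is $|\phi|^2>NL$,
contributes at most $2^{nN}e^{-NL/2}/(\det Z\det W)$. By \eqref{Eq:Trivial}
this is at most $e^{-J}$.

Divide the Hermitian $n\times n$ matrices, in orthonormal coordinates, into
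cubes of side $1/(n^2N(1+s))$. At most $(6n^3N(1+s)^2)^{n^2}$ of them meet the
set $\{\varrho\geq0:\Tr\varrho\leq L\}$. Since
$|h(\varrho)-h(\varrho')|\leq nNs\|\varrho-\varrho'\|$, the function $h$
varies by at most $1$ on the positive semidefinite matrices in each cube.

Fix a cube. Restrict the measure
$e^{-\phi^*W\phi}\mathrm d\phi/\pi^{nN}$ to those $\phi$ for which
$\varrho_\phi$ lies in the cube, and suppose that its mass $M$ is positive.
Let $V$ be the mean of $\phi\phi^*$ under the normalized restriction. By
convexity, $\tr_NV$ lies in the cube. The entropy of the normalized
restriction is $\log M+\Tr WV$. A Gaussian law maximizes entropy for a given
second moment, so $\log M+\Tr WV\leq\log\det V+nN$. In addition,
\[
h(\tr_NV)=\min_{U>0}\bigl\{\Tr U(Z+\widehat\eta(V))-\log\det U-nN\bigr\}.
\]
Hence $\log M-h(\tr_NV)\leq-J$, and the cube contributes at most $e^{1-J}$.
Altogether
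\[
\E D^{-1}\leq\bigl(1+e(6n^3N(1+s)^2)^{n^2}\bigr)e^{-J},
\]
which implies \eqref{Eq:Lower}.\qed

\medskip\noindent\textit{Proof of Lemma \ref{Lem:Second}.} We use
\eqref{Eq:Wick} with $k=nN$ and $R=T=\Id$. Now $\mathcal A_k$ has rank one,
and its range is fixed by $SU(n)\otimes\Id_N$. So $\alpha_k(\Id)$ has trace
one and is supported on the $SU(n)$-fixed vectors of $(\C^n)^{\otimes k}$. By
Schur--Weyl duality these vectors form an irreducible representation of the
symmetric group. Hence $\alpha_k(\Id)=\Pi_0/f$, where $\Pi_0$ is the
projection onto them and $f=\Tr\Pi_0\leq n^k$. The projection $\Pi$ acts on
each component of $A^{\otimes k}$ by multiplication by $\Pi_0$ on both sides.
Thus
\[
\Tr\bigl[\Pi_0\,\eta^{\otimes k}(\Pi_0)\bigr]=\sum_{a_1,\ldots,a_k}
\|\Pi_0(A_{a_1}\otimes\cdots\otimes A_{a_k})\Pi_0\|_2^2=n^k\pi_N(A).
\]
It follows that $\E|\det X_N|^2\geq k!\,k^{-k}\pi_N(A)\geq e^{-k}\pi_N(A)$.\qed

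\medskip\noindent\textit{Proof of Lemma \ref{Lem:Wide}.} Put $\nu=n\ell$ and
$p=q-k$, so that $k=\nu^2$ and $p\geq\nu$.

a) Let $L$ be the wide matrix built from the $\nu\times\nu$ tuple
$(B_a\otimes\Id_\ell)$, whose squared norm is $\nu$. Then
$\det LL^*=\det(L_BL_B^*)^\ell$. The matrix $L$ is obtained from the square
block matrix $X_q$ of this tuple by deleting $\nu k$ rows. Expansion in
principal minors gives $\det LL^*\leq q^{2\nu k}\det(q^{-2}+X_qX_q^*)$. Now
apply \eqref{Eq:Reg} with $(\nu,q)$ in place of $(n,N)$.

b) Consider any $\nu\times\nu$ tuple whose correlation $\eta$ satisfies
$\eta(\Id)>0$ and $\det\eta^*(Y)\geq c\det Y$ for all $Y>0$, where $c>0$. We
show that its wide matrix $L$ satisfies
\begin{equation}\label{Eq:WideNeg}
\E(\det LL^*)^{-1}\leq c^{-p}e^{\nu q}q^{\nu^2}.
\end{equation}
The assertion is the case of the tuple $(A_aS^{1/2}\otimes\Id_\ell)$, for
which Fact 3 allows $c=(\det S)^\ell$.

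Multiplying the tuple on the left by $\eta(\Id)^{-1/2}$ divides $c$ by
$\det\eta(\Id)$, and it multiplies both sides of \eqref{Eq:WideNeg} by the
same factor. So we may assume that $\eta(\Id)=\Id$. Then $\eta^*$ preserves
the trace, and $c\leq\det\eta^*(\Id)\leq1$. By Fact 2,
\[
\E(\det LL^*)^{-1}=\frac{q^{\nu p}}{\Gamma_\nu(p)}
\int_{Y>0}\frac{(\det Y)^{p-\nu}}{\det(\Id+\eta^*(Y))^q}\,\mathrm dY .
\]
The determinant in the denominator is at least $c\det Y$ and at least
$1+\Tr Y$. Since $q-p+\nu\geq\nu^2+1$, the integrand is at most
$c^{-p}(1+\Tr Y)^{-\nu^2-1}$. Moreover,
\[
\int_{Y>0}\frac{\mathrm dY}{(1+\Tr Y)^{\nu^2+1}}
=\frac1{(\nu^2)!}\int_0^\infty t^{\nu^2}e^{-t}\int_{Y>0}e^{-t\Tr Y}\,
\mathrm dY\,\mathrm dt=\frac{\Gamma_\nu(\nu)}{(\nu^2)!}.
\]
We have $\prod_{j=1}^\nu(\nu-j)!\leq(\nu^2)!$, and
$(p-j)!\geq(p/e)^pp^{-\nu}$ for $j\leq\nu$. Hence the left side of
\eqref{Eq:WideNeg} is at most $c^{-p}(eq/p)^{\nu p}p^{\nu^2}$. As
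$(q/p)^p\leq e^{q-p}$, this proves \eqref{Eq:WideNeg}.\qed

\end{document}
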